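# A SHARP SAMPLE THRESHOLD FOR ROBUST PCA IN THE MERoP MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MERoP algorithm of Narayanamurthy and Vaswani refines an estimate of an $r$-dimensional, $\mu$-incoherent subspace of $\mathbb R^n$ from error $\Delta=0.05/\sqrt r$ to error $\varepsilon$, using $O(r\log n\log(1/\varepsilon))$ frames corrupted by large sparse outliers. We determine the number of frames that the best algorithm needs, including the leading constant, as $r\to\infty$. Let the subspace coefficients be element-wise bounded with parameter $\eta>1$, have bounded condition number, and be independent of the outlier supports. Allow $s=\Theta(n/\mu r)$ outliers per frame and, in each row, outliers in a fraction $b<1$ of the frames used. If $r\le s\le0.09n/\mu r$ and $\varepsilon\le0.05/r$, the best worst-case success probability jumps from 0 to 1 at

$$\eta r\min_{0<\rho\le1}\frac{\log r+\rho\log\min(s,\Delta^2/\varepsilon^2)}{1-b^\rho}$$

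frames. For bounded $\mu$, the product of $\log n$ and $\log(1/\varepsilon)$ can thus be replaced by their minimum, and by nothing of smaller order. For outliers of arbitrary magnitude, with $b<1/2$ and $s\le0.01n/\mu r$, the threshold for exact recovery is the same expression with $2\sqrt{b(1-b)}$ in place of $b$. For large outliers and an initial error smaller by a constant factor, repeating MERoP's update on one stored batch converges geometrically just above the exact-recovery threshold.

***Index Terms*—** Online Robust PCA, sample complexity, minimax lower bound

## 1. INTRODUCTION

Robust PCA (RPCA) asks for a low-rank matrix, given a copy in which some entries are grossly corrupted [5, 6, 7]. In video, the low-rank part is the background and the corruptions are foreground objects. The online algorithm MERoP [1] allows a pixel to be covered in a constant fraction of the frames. Its authors ask how many samples an $\varepsilon$-accurate solution requires, and show that $O(r\log n\log(1/\varepsilon))$ suffice. This bound is called nearly optimal by comparison with the $r$ samples needed to span the subspace [2]. This work gives an asymptotically exact answer to their question.

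**Problem Statement.** We observe

$$y_t=\ell_t+x_t\in\mathbb R^n,\qquad \ell_t=Pa_t,\qquad t=1,\dots,d.$$

Here $P$ is an $n\times r$ basis matrix (one with orthonormal columns) and $x_t$ has support $T_t$. In matrix form, $Y=L+X$. We write $'$ for transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{SE}(\hat P,P)=\|(I-\hat P\hat P')P\|$ for the sine of the largest principal angle. As in [1], a coarse estimate $P_0$ is given. The goal is to output $\hat P$ with $\mathrm{SE}(\hat P,P)\le\varepsilon$, with $d$ as small as possible.

**Contributions.** Our results hold as $r\to\infty$, under the assumptions of Section 2.2.

(i) We prove a lower bound on $d$ for all algorithms, and an upper bound that matches it within a factor $1+o(1)$. Both hold for every fixed row outlier fraction below one and every $\varepsilon\le0.05/r$.

(ii) We find the exact-recovery threshold when the lower bound on outlier magnitudes is dropped, for row fractions below one half. This measures what that assumption is worth in frames.

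(iii) With large outliers and a slightly better $P_0$, we show that MERoP's own two steps reach the exact-recovery threshold if they are repeated on the same frames.

## 2. ALGORITHM AND MAIN RESULT

### 2.1. Single-Batch MERoP

MERoP takes a fresh batch of frames for each subspace update. Algorithm 1 uses the same support estimate, least squares step and SVD, but keeps one batch.

**Algorithm 1.** Input: $Y$, $P_0$, $x_{\min}$.

1. For each $t$, minimize $\|x\|_1$ subject to $\|(I-P_0P_0')(y_t-x)\|\le x_{\min}/15$. Let $\hat T_t$ index the entries of the minimizer whose magnitude exceeds $x_{\min}/2$.
2. Set $\hat P_0=P_0$. For $j=0,1,2,\dots$:
   - Let $\hat L$ minimize $\|(I-\hat P_j\hat P_j')\hat L\|_F$ among matrices that agree with $Y$ outside the estimated supports.
   - Let $\hat P_{j+1}$ hold the top $r$ left singular vectors of $\hat L$.

### 2.2. Assumptions and Main Result

**(A1) Incoherence and initialization.** $P$ is $\mu$-incoherent, that is, each of its rows has squared norm at most $\mu r/n$. The basis matrix $P_0$ is deterministic and $\mathrm{SE}(P_0,P)\le\Delta:=0.05/\sqrt r$.

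**(A2) Coefficients.** The $a_t$ are independent, have mean zero, and share a diagonal covariance $\Lambda$. Its extreme eigenvalues satisfy $\lambda^+/\lambda^-\le f$. Also $(a_t)_j^2\le\eta\Lambda_{jj}$ for all $j$ and $t$.

**(A3) Outlier fractions.** The supports are deterministic and $|T_t|\le s$. With $S_i=\{t:i\in T_t\}$, every row satisfies $\beta_i:=|S_i|/d\le b$. The outlier values may depend on the coefficients.

By conditioning, (A3) covers random supports that are independent of the coefficients, as assumed in [2, Theorem 2.2].

**(A4) Outlier magnitudes.** Every nonzero entry of $X$ has magnitude at least a known $x_{\min}$, where $x_{\min}/15\ge0.75\sqrt{\eta\lambda^+}$.

**Asymptotic regime.** Fix $\eta>1$, $f\ge1$, $b\in(0,1)$, $\chi\in(0,0.09]$ and $\gamma\in(0,1)$. Let $r\to\infty$. The quantities $n$, $\mu\ge2$ and $\varepsilon$ may vary with $r$ in any way such that

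$$s=\lfloor\chi n/(\mu r)\rfloor\ge r,\qquad 0\le\varepsilon\le0.05/r.$$

Put $m=\min(s,\Delta^2/\varepsilon^2)$, so that $r\le m\le s$. For $0<Z<1$, define

$$D(Z,m)=\eta r\min_{0<\rho\le1}\frac{\log r+\rho\log m}{1-Z^\rho}.\tag{1}$$

An estimator sees $Y$, $P_0$ and the parameters above. Let $\mathrm{Succ}(d)$ be the supremum over estimators, of the infimum over admissible instances, of $\Pr(\mathrm{SE}(\hat P,P)\le\varepsilon)$.

**Theorem 2.1 (Large outliers).** *Under (A1)–(A4):*

1. *if $d=\lfloor(1-\gamma)D(b,m)\rfloor$, then $\mathrm{Succ}(d)\to0$;*
2. *if $d\ge(1+\gamma)D(b,m)$, then $\mathrm{Succ}(d)\to1$.*

*The first statement holds even for instances with $\Lambda=I$ and $\mathrm{SE}(P_0,P)=o(1/\sqrt r)$, and for arbitrarily large $x_{\min}$.*

**Theorem 2.2 (Arbitrary outliers).** *Assume only (A1)–(A3). Let $b<1/2$, $\chi\le0.01$ and $\varepsilon\le\Delta/\sqrt s$. Then statements 1 and 2 hold with $D(2\sqrt{b(1-b)},s)$ in place of $D(b,m)$. Above this threshold, $L$ can be recovered exactly, without using $P_0$, with probability $1-o(1)$.*

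**Theorem 2.3 (Single-batch MERoP).** *There is a constant $c_0>0$, depending only on the fixed parameters, with the following property. Assume (A1)–(A4), $\mathrm{SE}(P_0,P)\le c_0/\sqrt r$ and $d=\lceil(1+\gamma)D(b,s)\rceil$. Then, with probability $1-o(1)$, Algorithm 1 finds every support and satisfies $\mathrm{SE}(\hat P_j,P)\le(1-c_0)^j$ for all $j$.*

*Proof:* See Section 4.

**Remark 2.4 (Size of the threshold).** Taking $\rho=1$ in (1), and using $1-Z^\rho\le\min(1,\rho\log(1/Z))$, gives

$$\log r+\frac{\log m}{\log(1/Z)}\le\frac{D(Z,m)}{\eta r}\le\frac{\log(rm)}{1-Z}.\tag{2}$$

For bounded $\mu$, it follows that $D(b,m)\asymp r\min(\log n,\log(1/\varepsilon))$. If $\log m/\log r\to\infty$, then $D(Z,m)\sim\eta r\log m/\log(1/Z)$. In that regime, dropping (A4) multiplies the number of frames needed for exact recovery by

$$\frac{2\log(1/b)}{\log\big(1/(4b(1-b))\big)}.$$

This is about $3.1$ at $b=0.02$, the largest fraction covered by [1, Theorem 2.1]. It is about $13.8$ at $b=0.3$, the fraction used in the experiments of [1].

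**Remark 2.5 (Comparison with the setting of [1]).** Two conventions matter. First, the estimator receives $P_0$ but not the training frames that produced it. This is the situation after a subspace change. Our hard instances share one incoherent $P_0$, so the lower bounds also bound the tracking delay when the previous subspace and the change time are known exactly.

Second, [1] bounds the row fraction on each window of one batch length, while (A3) bounds it on the $d$ frames used. Our upper bounds need (A3). The hard instances also satisfy the row bound on every window of at least $r\log n$ frames.

## 3. DISCUSSION

The batch guarantees of [6, 7] allow arbitrary supports but need a row outlier fraction of $O(1/r)$. That of [5] allows a constant fraction but needs uniformly random supports. MERoP and its successors [1, 2, 3] allow a constant row fraction with any supports that are independent of the coefficients, and [4] treats missing entries similarly. We know of no published lower bound for this model beyond the dimension count. Table 1 summarizes the comparison.

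**Table 1:** Frames needed after initialization. The last two rows refer to the regime of Section 2.2; see also Remark 2.5.

| Result | Row fraction | Large outliers assumed | Number of frames |
|---|---|---|---|
| Dimension count [2] | any | no | at least $r$ |
| MERoP, NORST [1, 2, 3] | $O(1/f^2)$ | yes | $O(f^2r\log n\log(1/\varepsilon))$ suffice |
| **Theorem 2.1** | $b<1$ | yes | threshold at $D(b,m)$ |
| **Theorem 2.2** ($\chi\le0.01$, $m=s$) | $b<1/2$ | no | threshold at $D(2\sqrt{b(1-b)},s)$ |

The closest lower bound is that of Candès and Tao [8] for matrix completion: a block-structured matrix cannot be completed if some row misses a whole block. Its order is now known to be attained by nuclear norm minimization under uniform sampling [10]. Chen et al. [9] use a variant in which corrupted entries outnumber the authentic entries of a row.

We use both obstructions. In our model, however, the block sizes are random and are shared by all rows. The few smallest blocks can dominate the failure probability, which is why (1) contains a minimum over $\rho$. This has the form of Gallager's refinement of the union bound [11], and our counting argument follows the one used for the random energy model [12]. The two values of $Z$ are the Bhattacharyya parameters of the binary erasure and binary symmetric channels.

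The upper bounds show that no subspace, support pattern or coefficient law is asymptotically worse than this example. They combine Tropp's matrix Laplace transform bound [13] with a rank–sparsity incoherence argument in the spirit of [6]. The latter identifies the row space of $L$ even when some rows cannot be recovered. Alternating imputation with an SVD is a classical method, and reuse of a buffer appears as a practical variant in [4]. What Theorem 2.3 adds is convergence at the optimal constant.

The thresholds are worst-case over (A2), so a particular coefficient law may need fewer frames. We claim no efficient algorithm for Theorem 2.2, or for Theorem 2.1 when $m<s$.

## 4. PROOFS

Throughout, $r$ is large, and $c,C>0$ depend only on the fixed parameters. "Whp" means with probability $1-o(1)$, uniformly over instances.

### 4.1. The lower bounds

Let $Z=b$ for Theorem 2.1 and $Z=2\sqrt{b(1-b)}$ for Theorem 2.2. In both cases $\varepsilon\le\Delta/\sqrt m$. Put $\omega=\log(rm)$ and $\tau^*=D(Z,m)/(\eta r)$. By (2), $\tau^*\asymp\omega$ and $d\asymp r\omega$. We construct a random instance.

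**Subspaces.** A Hadamard matrix exists whenever its order minus one is a prime congruent to $3$ modulo $4$ [15]. By the prime number theorem for progressions, there is one of order $r_0\le r$ with $r_0/r\to1$. Let $v_1,\dots,v_{r_0}\in\mathbb R^r$ be its columns, padded with zeros. Set

$$p=\lfloor m/\omega^5\rfloor,\qquad q=\min(p,r_0),\qquad\delta=3\Delta/\sqrt m.$$

Since $m\ge r$, we have $\log p\sim\log m$ and $\log q\sim\log r$.

Among the first $s$ coordinates, choose $p$ disjoint groups of size $\lfloor s/p\rfloor$. Let their normalized indicators be the columns of $U$. Among the other coordinates, choose $r$ disjoint sets of size $\lfloor(n-s)/r\rfloor\ge n/(2r)$. Let their normalized indicators be the columns of $P_0$. For $\Theta$ uniform in $\{\pm1\}^{p\times q}$, define

$$E=\frac{\delta}{\sqrt{r_0}}\,U\Theta[v_1,\dots,v_q]',\qquad J=(I+E'E)^{1/2},\qquad P=(P_0+E)J^{-1}.$$

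Whp $\|\Theta\|\le C\sqrt p$ [14, Theorem 4.4.5]. Call such a $\Theta$ good. For good $\Theta$,

$$\mathrm{SE}(P_0,P)^2\le\|E\|^2\le\kappa:=1/(r\omega^4).$$

Each row of $E$ has squared norm at most $2\delta^2pq/s=o(1/s)$, whereas $\mu r/n\ge\chi/(2s)$. The nonzero rows of $E$ and $P_0$ are disjoint and $\|J^{-1}\|\le1$, so (A1) holds.

Two distinct good sign matrices give $\|E_1-E_2\|\ge2\delta$. The matrix $I-P_0P_0'-E_1P_0'$ annihilates $P_0+E_1$ and maps $P_0+E_2$ to $E_2-E_1$. Hence

$$2\delta\le(1+\|E_1\|)(1+\|E_2\|)\,\mathrm{SE}(P_1,P_2),$$

and so $\mathrm{SE}(P_1,P_2)\ge\delta>2\varepsilon$. An $\varepsilon$-accurate estimate therefore identifies a good $\Theta$.

**Coefficients.** Fix $\eta_1\in(1,\eta)$ with $(1-\gamma)\eta/\eta_1<1-\gamma/2$. Draw $z\in\mathbb R^r$ as follows. For each $j\le r_0$, with probability $1/(\eta_1r_0)$, its first $r_0$ coordinates are those of $\pm\sqrt{\eta_1}v_j$, with a random sign. We then say that $z$ has type $j$. With the remaining probability, these coordinates vanish. The last $r-r_0$ coordinates are independent random signs. Thus $\mathbb Ez=0$ and $\mathbb Ezz'=I$.

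We want $\ell_t$ to be a fixed multiple of $(P_0+E)z_t$, so that the data do not reveal $J$. This perturbs the covariance, and we repair it on a rare event. Let

$$\pi=\frac1{r\omega^2},\qquad\theta^2=\frac{1-\kappa}{1-\pi},\qquad\Sigma=\frac{\kappa I-(1-\kappa)E'E}{\pi}.$$

For good $\Theta$ we have $0\preceq\Sigma\preceq\omega^{-2}I$. For a Haar orthogonal matrix $O$, concentration on the sphere and a union bound show that, with positive probability, all entries of $\sqrt r\,\Sigma^{1/2}O$ have magnitude at most $C\sqrt{\log r}/\omega\le1$. Fix such an $O$.

Independently for each $t$, let $a_t=\theta Jz_t$ with probability $1-\pi$. Otherwise let $a_t$ be a uniformly chosen, randomly signed column of $\sqrt r\,\Sigma^{1/2}O$. The covariance is $(1-\kappa)J^2+\pi\Sigma=I$. The entries of $\theta Jz_t$ have magnitude at most $\theta\sqrt{\eta_1}(1+\kappa\sqrt r)\le\sqrt\eta$. So (A2) holds. Since $\pi d\to0$, whp

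$$\ell_t=\theta(P_0+E)z_t\quad\text{for all }t.\tag{3}$$

**Outliers.** Fix $b'\in(0,b)$, to be chosen close to $b$. Corrupt each group in each frame independently with probability $b'$. Then $|T_t|\le s$. By Hoeffding's inequality, (A3) fails with probability at most $pe^{-cd}\to0$. The same inequality gives the window condition of Remark 2.5 whp.

For Theorem 2.1, overwrite each corrupted entry by $x_{\min}+\sqrt{\eta r}$. Since $\|\ell_t\|\le\sqrt{\eta r}$, (A4) holds. For Theorem 2.2, negate each corrupted entry if it is nonzero, and replace it by 1 otherwise.

**Reduction to a channel.** Consider the experiment in which $\Theta$ is uniform, the corruptions are independent as above, and (3) holds. It can be coupled with a mixture of admissible instances so that the two agree whp. It suffices to show that $\Theta$ cannot be recovered in this experiment, even when all $z_t$ are revealed.

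Let $k_j$ count the frames of type $j$. Given the $z_t$, each bit $\Theta_{gj}$ is observed through $k_j$ uses of an erasure channel (Theorem 2.1) or a binary symmetric channel (Theorem 2.2) with parameter $b'$. These uses are independent, and the remaining data carry no information about $\Theta$.

Let $e(k)$ be the Bayes error for one bit after $k$ uses. For erasures, $e(k)=(b')^k/2$. For the symmetric channel, the event of exactly $\lceil k/2\rceil$ flips gives

$$e(k)\ge\frac{\sqrt{b'}}{2(k+1)}\Big(2\sqrt{b'(1-b')}\Big)^k.$$

In either case $e(k)\ge cZ_1^k$, where $Z_1<Z$ can be made arbitrarily close to $Z$. The probability of recovering all bits is therefore at most

$$\mathbb E\exp\Big(-cp\sum_{j\le q}Z_1^{k_j}\Big).\tag{4}$$

**Counting rare types.** Let $\rho$ attain (1), and put $u=Z^\rho$ and $\psi(u)=1-u+u\log u$. The function

$$\varphi(\varrho)=\log r+\varrho\log m-\tau^*(1-Z^\varrho)$$

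is nonnegative on $(0,1]$ and vanishes at $\rho$. Thus $\varphi'(\rho)\le0$ and $(1-\rho)\varphi'(\rho)=0$. Expanding $\varphi-\rho\varphi'\ge0$ and $\varphi+(1-\rho)\varphi'=0$ at $\rho$ gives

$$\tau^*\psi(u)\le\log r,\qquad\tau^*\big(\psi(u)+u\log(1/Z)\big)=\omega.\tag{5}$$

Each $k_j$ is binomial with mean $\tau_1=d/(\eta_1r_0)\le(1-\gamma/2)\tau^*$. Also $\tau_1\to\infty$ and $\tau_1/d\to0$. For any fixed $\nu>0$, we claim that

$$\Pr\big(k_j\le(u+\nu)\tau_1\big)\ge\tfrac12e^{-\tau_1\psi(u)}.$$

If $u+\nu/2\ge1$, this follows from Chebyshev's inequality. Otherwise, by Stirling's formula, the value $\lfloor(u+\nu/2)\tau_1\rfloor$ has probability $e^{-\tau_1(\psi(u+\nu/2)+o(1))}$. Convexity gives $\psi(u+\nu/2)\le\psi(u)-\psi(1-\nu/2)$, which proves the claim.

Let $N$ count the types $j\le q$ with $k_j\le(u+\nu)\tau_1$. By (5), $\mathbb EN\ge r^{\gamma/2-o(1)}\to\infty$. For multinomial counts these events are negatively correlated, so $\operatorname{Var}N\le\mathbb EN$. Hence whp $N\ge qe^{-\tau_1\psi(u)}/4$.

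Since $\tau_1\le\omega/(1-Z)$, we can fix $\nu$ and $b'$ so that $Z_1^{(u+\nu)\tau_1}\ge Z^{u\tau_1}e^{-\gamma\omega/4}$. By (5) again, whp

$$p\sum_{j\le q}Z_1^{k_j}\ge\frac{pq}{4}\,e^{-(1-\gamma/2)\omega-\gamma\omega/4}=e^{(\gamma/4-o(1))\omega}\to\infty.$$

So (4) tends to zero. This proves both lower bounds. ∎

### 4.2. Two deterministic lemmas

The first lemma is the support recovery step of [1]. We include a short proof.

**Lemma 4.1.** *Under (A1)–(A4), step 1 of Algorithm 1 returns $\hat T_t=T_t$.*

*Proof.* Put $\xi=x_{\min}/15$. Since $\|(I-P_0P_0')\ell_t\|\le\Delta\sqrt{\eta r\lambda^+}\le\xi$, the vector $x_t$ is feasible. The error $h$ of the minimizer therefore satisfies $\|(I-P_0P_0')h\|\le2\xi$ and $\|h\|_1\le2\|h_{T_t}\|_1\le2\sqrt s\|h\|$. Incoherence gives $\|P'h\|\le\sqrt{\mu r/n}\,\|h\|_1\le0.6\|h\|$, so $\|(I-PP')h\|\ge0.8\|h\|$. Thus $(0.8-\Delta)\|h\|\le2\xi$, and $\|h\|<x_{\min}/2$. ∎

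Suppose that $L$ has rank $r$. Let $V$ be the orthogonal projection onto its row space, and let $\Omega$ be the support of $X$. Define the *exposure* of row $i$ by

$$\sigma_i=\max\{\|v_{S_i}\|^2:\ v\text{ in the row space of }L,\ \|v\|=1\}.$$

**Lemma 4.2.**

*(a) Suppose that at most $5.5s$ rows have $\sigma_i\ge0.8$. If $H$ is supported on $\Omega$ and $K=H(I-V)$, then $\|K\|_F\le100\|(I-\tilde P\tilde P')K\|_F$ for every $\mu$-incoherent $\tilde P$.*

*(b) Let $\chi\le0.01$ and $L+X=\tilde L+\tilde X$. Suppose that in each decomposition the first matrix has rank $r$ and a $\mu$-incoherent column space, the second has at most $s$ nonzeros per column, and at most $35s$ rows have exposure at least $0.4$. Then $L$ and $\tilde L$ have the same row space.*

*Proof.* We use two facts. First, suppose that the columns of a matrix lie in a $\mu$-incoherent subspace. Then any set of entries with at most $js$ per column carries at most a fraction $j\chi$ of its squared Frobenius norm.

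Second, for any row vector $h$ and $g=h(I-V)$, we have $\|h_{S_i}\|\le\sqrt{\sigma_i}\|hV\|+\|g_{S_i}\|$. Consequently

$$\|h_{S_i}\|^2\le\tfrac54\sigma_i\big(\|h\|^2-\|g\|^2\big)+5\|g_{S_i}\|^2.\tag{6}$$

(a) Let $\mathcal H$ be the set of rows with $\sigma_i\ge0.8$. For any other row of $H$, (6) gives $\|g\|^2\le5\|g_{S_i}\|^2$. Hence

$$\|K\|_F\le\big(\|K_{\mathcal H}\|_F^2+5\|K_\Omega\|_F^2\big)^{1/2}.$$

The right side is a seminorm of $K$. Splitting $K$ along $\tilde P$ and its complement, the first fact bounds it by

$$\sqrt{10.5\chi}\,\|K\|_F+\sqrt6\,\|(I-\tilde P\tilde P')K\|_F.$$

Since $10.5\chi\le0.945$, the claim follows.

(b) Put $H=\tilde L-L$, $K=H(I-V)=\tilde L(I-V)$ and $\tilde K=H(I-\tilde V)=-L(I-\tilde V)$. The first fact applies to both $K$ and $\tilde K$. Each row $h$ of $H$ satisfies $\|h\|^2\le\|h_{S_i}\|^2+\|h_{\tilde S_i}\|^2$. If both of its exposures are below $0.4$, adding the two versions of (6) gives

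$$\|g\|^2+\|\tilde g\|^2\le10\big(\|g_{S_i}\|^2+\|\tilde g_{\tilde S_i}\|^2\big).$$

At most $70s$ rows are excluded. Summing over the others gives $(1-80\chi)(\|K\|_F^2+\|\tilde K\|_F^2)\le0$, so $K=\tilde K=0$. ∎

### 4.3. Tail bounds

Define

$$w_t=\Lambda^{-1/2}a_t,\quad B_t=\frac{w_tw_t'}{\eta r},\quad G=\sum_tB_t,\quad G_i=\sum_{t\in S_i}B_t,\quad\tau=\frac d{\eta r}.$$

Then $0\preceq B_t\preceq I$ and $\mathbb EB_t=I/(\eta r)$. If $G\succ0$, then $L$ has rank $r$ and $\sigma_i=\max_{v\ne0}v'G_iv/v'Gv$. Let $\Pi_i$ be the orthogonal projection onto the kernel of $G-G_i$. Let $\mathcal E_k$ be the event $G\succeq kI$, and set

$$Q(u,k)=u^{-k}e^{-\tau(1-u)},\qquad\zeta(\sigma,\beta)=\Big(\frac\beta\sigma\Big)^\sigma\Big(\frac{1-\beta}{1-\sigma}\Big)^{1-\sigma}\le2\beta^\sigma.$$

The function $\zeta(\sigma,\cdot)$ increases on $[0,\sigma]$.

**Lemma 4.3.** *Let $0<u\le1$, $k>0$ and $Q=Q(u,k)$.*

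*(i) $\Pr(\mathcal E_k^c)\le rQ$.*

*(ii) If $\beta_i<\sigma<1$ and $\zeta_i:=\zeta(\sigma,\beta_i)\le u$, then $\Pr(\mathcal E_k\text{ and }\sigma_i\ge\sigma)\le rQ\zeta_i^k$.*

*(iii) If $\beta_i\le u$, then $\mathbb E[\Pi_i1_{\mathcal E_k}]\preceq Q\beta_i^kI$.*

*Proof.* Parts (ii) and (iii) are trivial if $\beta_i=0$, so assume $\beta_i>0$. For positive numbers $u_t$ with average $u$, the matrix Laplace transform bound [13, Lemmas 3.4 and 5.8] gives

$$\mathbb E\operatorname{tr}\exp\Big(\sum_t(\log u_t)B_t\Big)\le\operatorname{tr}\exp\Big(\sum_t(u_t-1)\mathbb EB_t\Big)=re^{-\tau(1-u)}.$$

(i) Take $u_t=u$. On $\mathcal E_k^c$ the trace on the left is at least $u^k$. Apply Markov's inequality.

(ii) Put $y=\sigma(1-\beta_i)/(\beta_i(1-\sigma))>1$ and $u_t=(u/\zeta_i)\,y^{1[t\in S_i]-\sigma}$. These numbers average to $u$. The matrix in the exponent is

$$\log(u/\zeta_i)\,G+(\log y)(G_i-\sigma G).$$

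On the stated event it has an eigenvalue of at least $k\log(u/\zeta_i)$. Apply Markov's inequality.

(iii) Reveal the frames outside $S_i$ one at a time. If $\Pi$ projects onto the current kernel, the next frame subtracts $\Pi w_tw_t'\Pi/\|\Pi w_t\|^2\succeq\Pi B_t\Pi$, where both sides are read as zero if $\Pi w_t=0$. So the new projection has conditional mean at most $(1-1/(\eta r))\Pi$. Thus $\mathbb E\Pi_i\preceq e^{-\tau(1-\beta_i)}I$.

Now condition on these frames. If $\Pi_i\ne0$, choose a unit vector $v$ in its range. The event $\mathcal E_k$ forces $v'G_iv\ge k$. This is a sum of independent $[0,1]$-valued variables with total mean $\beta_i\tau$. The scalar Chernoff bound, with parameter $\log(u/\beta_i)$, bounds its probability by $(\beta_i/u)^ke^{\tau(u-\beta_i)}$. Multiply the two bounds. ∎

Suppose now that $Z\in(0,1)$ is fixed and $d\ge(1+\gamma)D(Z,m)$. With $\rho$ attaining (1), put

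$$u_*=Z^\rho\ge Z,\qquad k_*=2+\frac{\log m}{\log(1/Z)},\qquad Q_*=Q(u_*,k_*).$$

Since $u_*^{-k_*}\le Z^{-2}m^\rho$ and $\tau(1-u_*)\ge(1+\gamma)\log(rm^\rho)$, we have

$$rQ_*\le Z^{-2}r^{-\gamma}\to0,\qquad Z^{k_*-2}=1/m.\tag{7}$$

In particular $\mathcal E_{k_*}$ holds whp.

**Lemma 4.4.** *In this situation, the following hold whp.*

*(a) If $Z=b$, at most $5.5s$ rows have $\sigma_i\ge0.8$.*

*(b) If $b<1/2$ and $Z=2\sqrt{b(1-b)}$, at most $35s$ rows have $\sigma_i\ge0.4$.*

*(c) If $m=s$ and $Z=\zeta(\sigma,b)$ for a fixed $\sigma\in[1/2,1)$ with $\sigma>b$, then all rows have $\sigma_i<\sigma$.*

*Proof.* Note that $\sum_i\beta_i\le s$. For (a) and (b), put $u=\min(\sqrt Z,1/2)$. We claim that $D(Z,m)\ge\eta r\log r/(1-u)$. By monotonicity, it suffices to take $Z=u^2$ and $m=r$. For $\rho\le1/2$, use $1-Z^\rho\le1-u$. For $\rho\ge1/2$, use

$$\frac{1+\rho}{1-Z^\rho}\ge\frac{1.5}{1-u^2}\ge\frac1{1-u}.$$

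It follows that $rQ(u,3)\to0$.

Take $(\sigma,b_1)=(0.8,0.2)$ in (a) and $(0.4,0.03)$ in (b). At most $s/b_1$ rows have $\beta_i>b_1$. Every other row satisfies $\zeta_i\le u$ and $\zeta_i^3\le8\beta_i$, for the following reasons.

- In (a), $\zeta(0.8,\beta)^2/\beta$ increases on $(0,0.2]$ and equals $5\cdot4^{-1.2}<1$ at $0.2$. So $\zeta_i\le\sqrt{\beta_i}$.
- In (b), $\zeta_i\le2\beta_i^{0.4}<1/2$ and $\zeta_i^2\le1.4\sqrt{\beta_i}\le Z$.

By Lemma 4.3, $\mathcal E_3$ holds whp, and on $\mathcal E_3$ the expected number of these rows with $\sigma_i\ge\sigma$ is at most $8s\,rQ(u,3)=o(s)$. Markov's inequality gives (a) and (b).

For (c), $\zeta_i\le Z$ and $\zeta_i^2\le4\beta_i$. Hence $\sum_i\zeta_i^{k_*}\le4sZ^{k_*-2}=4$. Use Lemma 4.3(ii), (7) and a union bound. ∎

### 4.4. The upper bounds

**Proof of the upper bound in Theorem 2.2.** Output any decomposition $Y=\tilde L+\tilde X$ that has the properties in Lemma 4.2(b) and all exposures below $1/2$. Since $\zeta(1/2,b)=2\sqrt{b(1-b)}$, Lemma 4.4(b) and (c) show that the true decomposition qualifies whp. By Lemma 4.2(b), $\tilde L$ and $L$ then share a row space. A nonzero row $h$ of $\tilde L-L$ would lie in this space and satisfy $\|h\|^2\le\|h_{S_i}\|^2+\|h_{\tilde S_i}\|^2<\|h\|^2$. Hence $\tilde L=L$. ∎

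**Proof of the upper bound in Theorem 2.1.** Find the supports by Lemma 4.1. Call a subspace feasible if it satisfies (A1) and, for each $t$, contains a vector that agrees with $y_t$ outside $T_t$. Such a subspace is spanned by $P_0+\tilde E$ for a unique $\tilde E$ with $P_0'\tilde E=0$, and $\|\tilde E\|\le2\Delta$. The feasible set is compact and contains the true subspace, whose matrix we call $E$. Output a feasible subspace that minimizes $\|\tilde E\|_F$. With $F=\tilde E-E$, its error is at most $\|F\|_F$.

Work on $\mathcal E_{k_*}$ and the event of Lemma 4.4(a). Write $L=(P_0+E)MW$, where $W=[w_1,\dots,w_d]$. The matrix $M=P_0'P\Lambda^{1/2}$ is deterministic, with condition number at most $\sqrt{2f}$.

Let $\tilde L$ be the completion of $Y$ within the output subspace. Lemma 4.2(a), applied to $H=\tilde L-L$, gives $H(I-V)=0$. So $H=NMW$ for some $n\times r$ matrix $N$. Write $N_i$, $E_i$ and $P_{0,i}$ for rows, viewed as column vectors. Since $H$ is supported on $\Omega$, the vector $M'N_i$ lies in the range of $\Pi_i$. Also $N_i\ne0$ implies $\sigma_i=1$, so $N$ has at most $5.5s$ nonzero rows.

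The columns of $P_0+E+N$ lie in the output subspace, so $P_0+E+N=(P_0+\tilde E)(I+P_0'N)$. That is,

$$F=N-(P_0+\tilde E)P_0'N.$$

Since $\|P_0'N\|_F\le(\sqrt{5.5\chi}+\Delta)\|N\|_F$ and $\|P_0+\tilde E\|\le1.01$, we get $\|N\|_F\le5\|F\|_F$. Minimality gives $\|E+F\|_F\le\|E\|_F$, and therefore

$$\|F\|_F^2\le2|\langle E,F\rangle|=2|\langle E-P_0\tilde E'E,N\rangle|.\tag{8}$$

Define the deterministic vectors $g_i=\|M\|M^{-1}E_i$. They satisfy $\sum_i\|g_i\|^2\le8fr\Delta^2$ and $|\langle E_i,N_i\rangle|\le\|\Pi_ig_i\|\|N_i\|$. Row $i$ of $P_0\tilde E'E$ has norm at most $4\Delta^2\|P_{0,i}\|$, and it contributes to (8) only if $\operatorname{tr}\Pi_i\ge1$. By Cauchy–Schwarz,

$$\|F\|_F^2\le C\Gamma,\qquad\Gamma:=\sum_i\Big(\|\Pi_ig_i\|^2+\Delta^4\|P_{0,i}\|^2\operatorname{tr}\Pi_i\Big).$$

If $m=s$, Lemma 4.3(iii) and (7) give

$$\sum_i\mathbb E[\operatorname{tr}\Pi_i\,1_{\mathcal E_{k_*}}]\le rQ_*\,sb^{k_*-1}\to0.$$

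Then whp every $\Pi_i$ vanishes, and recovery is exact.

If $m=\Delta^2/\varepsilon^2$, the same two bounds, together with $\sum_i\|P_{0,i}\|^2=r$ and $r\Delta^2\le1$, give

$$\mathbb E[\Gamma\,1_{\mathcal E_{k_*}}]\le Q_*b^{k_*}\big(8fr\Delta^2+r^2\Delta^4\big)\le C\,rQ_*\,\Delta^2/m=o(\varepsilon^2).$$

Markov's inequality completes the proof. ∎

**Proof of Theorem 2.3.** The supports are correct by Lemma 4.1. As $\sigma\uparrow1$, $Z=\zeta(\sigma,b)$ decreases to $b$. Concavity of $1-e^{-x}$ gives

$$D(Z,s)\le\frac{\log(1/b)}{\log(1/Z)}D(b,s).$$

So we can fix $\sigma<1$ with $d\ge(1+\gamma/2)D(Z,s)$. By Lemma 4.4(a), (c) and (7), the following hold whp: the hypothesis of Lemma 4.2(a); $\sigma_i<\sigma$ for all $i$; and $G\succeq c(\log s)I$.

Since $d\le Cr\log s$, the $r$-th singular value $\varsigma$ of $L$ then satisfies $\varsigma^2\ge c\lambda^-d$. We will use the bound $\mathrm{SE}(\bar P,P)\le\|(I-\bar P\bar P')L\|/\varsigma$, valid for any basis matrix $\bar P$.

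Consider an iteration with $\mathrm{SE}(\hat P_j,P)\le1/200$. Put

$$\Psi=I-\hat P_j\hat P_j',\quad R=\Psi\hat L,\quad\phi_j=\|R\|_F,\quad H=\hat L-L,\quad K=H(I-V).$$

Note that $\Psi K=R(I-V)$. Lemma 4.2(a) with $\tilde P=P$ gives $\|K\|_F\le200\|\Psi K\|_F\le200\phi_j$. Each row $h$ of $H$ is supported on $S_i$, so $\|hV\|^2\le\sigma\|h\|^2$. Thus $(1-\sigma)\|H\|_F^2\le\|K\|_F^2$, and for a constant $C_1$,

$$\|\Psi L\|_F\le\phi_j+\|H\|_F\le C_1\phi_j.$$

The normal equations of the least squares step say that $R$ vanishes on $\Omega$. Hence

$$\phi_j^2=\langle R,\hat L\rangle=\langle R,L\rangle=\langle RV,\Psi L\rangle\le C_1\phi_j\|RV\|_F,$$

which gives $\|\Psi K\|_F^2\le(1-C_1^{-2})\phi_j^2$.

Let $\bar P$ span an $r$-dimensional space that contains the columns of $\hat LV=L+HV$. Both $\bar P$ and $\hat P_j$ are within $C_1\phi_j/\varsigma$ of $P$. Also $(I-\bar P\bar P')\hat L=(I-\bar P\bar P')K$. The SVD fits $\hat L$ at least as well as $\bar P$ does, and the next least squares step cannot increase the residual. Therefore

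$$\phi_{j+1}\le\Big(\sqrt{1-C_1^{-2}}+2C_1^2\phi_j/\varsigma\Big)\phi_j.$$

The SVD also fits $\hat L$ at least as well as $\hat P_j$ does, so

$$\mathrm{SE}(\hat P_{j+1},P)\le(\phi_j+\|H\|_F)/\varsigma\le C_1\phi_j/\varsigma.$$

Finally, $\phi_0\le\|(I-P_0P_0')L\|_F\le c_0\sqrt{\eta\lambda^+d}\le Cc_0\varsigma$. For small enough $c_0$, induction gives $\phi_j\le(1-c_0)^j\phi_0$ and $\mathrm{SE}(\hat P_{j+1},P)\le(1-c_0)^j/200$ for all $j$. ∎
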